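# Estimating Statistical Similarity in Time Almost Linear in $n+\varepsilon^{-4/9}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical similarity of two distributions is $s_{\mathrm{TV}}(P,Q)=1-d_{\mathrm{TV}}(P,Q)$. For products of $n$ Bernoulli trials with $\ell$-bit parameters it is $\#\mathsf P$-hard to compute, but it has a fully polynomial-time approximation scheme (FPTAS). The best running time known to us for relative error $\varepsilon$ is $\widetilde O(n^3\ell/\varepsilon)$. For every fixed $\gamma>0$, we give a deterministic scheme with running time $(n+\varepsilon^{-1/2})^{1+\gamma}\operatorname{poly}(\ell)$ and a randomized scheme with running time $(n+\varepsilon^{-4/9})^{1+\gamma}\operatorname{poly}(\ell)$. Both apply even when the similarity is exponentially small. The algorithms compress the coordinates into a few signed lists and express the error of discretizing these lists exactly as a sum of point masses, which they estimate by hashing. We also show that replacing $4/9$ by $0.38$ would give a faster algorithm for 3SUM over a quadratic universe.

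## 1 Introduction

For distributions $P,Q$ on a finite set, the *statistical similarity* is the complement of their total variation (TV) distance:
$$s_{\mathrm{TV}}(P,Q):=1-d_{\mathrm{TV}}(P,Q)=\sum_x\min(P(x),Q(x)).$$
It is the largest probability with which coupled samples of $P$ and $Q$ can agree. It is also the least possible sum of the two error probabilities of a test between them. When $P$ and $Q$ are product distributions, it is twice the error of the naive Bayes classifier with equal priors. This error is often exponentially small in the dimension, so a useful estimate must have small *relative* error. A relative estimate of $d_{\mathrm{TV}}$ does not provide one.

Exact computation for product distributions is $\#\mathsf P$-hard (Bhattacharyya et al., 2023). Anonymous (n.d.) obtained an FPTAS for Bernoulli products by counting solutions of a two-dimensional masked knapsack problem. Bhattacharyya et al. (2025) gave a scheme for general alphabets, which takes time $\widetilde O(n^3\ell/\varepsilon)$ on Bernoulli products with $\ell$-bit parameters. We ask:

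*Can statistical similarity be estimated in time almost linear in the dimension, and how much accuracy can be had in that time?*

### 1.1 Our Results

A $(1+\varepsilon)$-approximation of $s$ is a number in $[s/(1+\varepsilon),(1+\varepsilon)s]$. We output it in floating-point form.

**Theorem 1.** *Fix $\gamma>0$. Let $P,Q$ be product distributions on $\{0,1\}^n$ whose parameters are $\ell$-bit rationals in $[0,1]$, and let $0<\varepsilon<1$. A $(1+\varepsilon)$-approximation of $s_{\mathrm{TV}}(P,Q)$ can be computed*

1. *deterministically in time $(n+\varepsilon^{-1/2})^{1+\gamma}\operatorname{poly}(\ell)$;*
2. *with probability at least $2/3$ in time $(n+\varepsilon^{-4/9})^{1+\gamma}\operatorname{poly}(\ell)$.*

The polynomial in $\ell$, including its degree, depends on $\gamma$. The theorem is therefore strongest for parameters of modest length. For instance, if $\ell=\operatorname{polylog}(n)$, then time $O(n^{1+\gamma})$ suffices for relative error $n^{-2}$ deterministically, and for relative error $n^{-9/4}$ with randomness. The earlier bound at these accuracies is $\widetilde O(n^5)$ and $\widetilde O(n^{21/4})$, respectively.

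The proof passes through an intermediate problem. A *list* is a finite multiset of *atoms*, each having a real position and a signed weight. We also regard a list as a signed measure. The list $|\mu|$ is obtained from $\mu$ by taking the absolute value of every weight. Given $\lambda\in[0,1]$, put
$$f(x):=e^{-\lambda x}\min(1,e^x),\qquad \langle\mu\rangle:=\int f\,d\mu .$$

An instance of LISTSIMILARITY consists of $\lambda$, $\varepsilon$, and lists $\mu_1,\dots,\mu_J$ with $M$ atoms in total. The task is to estimate $\langle\mu_1*\cdots*\mu_J\rangle$ with additive error $\varepsilon\langle|\mu_1|*\cdots*|\mu_J|\rangle$. By padding with trivial lists, we assume that $J\ge\log(M/\varepsilon)$, that all positions lie in $[-J,J]$, and that all inputs are rationals of at most $J$ bits.

**Theorem 2.** *For every fixed $\gamma>0$,* LISTSIMILARITY *can be solved deterministically in time $O\big((M+\varepsilon^{-1/2})\varepsilon^{-\gamma}J^{C}\big)$. It can be solved with probability at least $2/3$ in time $O\big((M+\varepsilon^{-4/9})J^{C}\big)$. Here $C$ is an absolute constant.*

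The exponents arise as follows. Convolution on a grid of spacing $h$ costs about $1/h$. The discretization error is exactly a combination of point masses with coefficients $O(h)$, so these masses are needed only to accuracy $\eta=\varepsilon/h$. We estimate them in time about $\eta^{-1}$ deterministically, or $\eta^{-4/5}$ with randomness. Balancing the costs gives $h=\varepsilon^{1/2}$ or $h=\varepsilon^{4/9}$.

Theorem 2 applies directly to products over an alphabet of any size $q$. Take $\lambda=0$, and let $\mu_i$ have weight $Q_i(a)$ at $\ln(P_i(a)/Q_i(a))$ for each symbol $a$ in both supports. This estimates $s_{\mathrm{TV}}$ in time $(q+\varepsilon^{-4/9})\operatorname{poly}(n,\ell,\log(q/\varepsilon))$. To get the dependence on $n$ in Theorem 1, we show that Bernoulli products need far fewer than $n$ lists.

Finally, there is limited room to reduce the exponent without progress on another problem.

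**Proposition 3.** *Let $\alpha\ge1/5$. If statistical similarity can be approximated in time $(n+\varepsilon^{-\alpha})^{1+\gamma}\operatorname{poly}(\ell)$, then 3SUM on $n$ integers of magnitude $O(n^2)$ can be solved in time $\widetilde O(n^{5\alpha(1+\gamma)})$.*

Truly subquadratic time for 3SUM was achieved only recently (Alman & Vassilevska Williams, 2026), and the exponent now stands at about $1.921$ (arXiv:2612.10907). We know of no better bound for a quadratic universe. Taking $\alpha=0.38$ would give exponents arbitrarily close to $1.9$. We do not prove that $4/9$ is optimal.

### 1.2 Related Work

For the TV distance between product distributions, Feng et al. (2023) gave a randomized approximation scheme and Feng et al. (2024) gave a deterministic one. Anand et al. (2026) gave a randomized scheme whose running time is linear in the dimension. The similarity algorithm of Bhattacharyya et al. (2025) adapts the sparsification of Feng et al. (2024).

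Our techniques are closest to recent work on #KNAPSACK. Following Dyer (2003) and Feng & Jin (2025), Jin et al. (2026) used exponential tilting to obtain randomized time $\widetilde O(n/\varepsilon^2)$. Chen et al. (2026) obtained randomized time $O(n+\varepsilon^{-1-\gamma})$. They separate a core of bounded rank from a set of rarely selected items, use lattice-point summation in fixed dimension, and treat the rare items by a signed expansion. Our reduction has the same outline, and Lemma 9 is a weighted version of the expansion and switching argument in their Lemma 2.3. Unlike theirs, our construction of the core is deterministic, and it allows expectations over the core to be evaluated with negligible error.

Several other ingredients are borrowed:

- Dissociated sequences come from inverse Littlewood–Offord theory (Tao & Vu, 2009).
- The interpolation in Lemma 10 is a form of the sandwich algorithm (Rote, 1992).
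- The rounding in Section 6.2 is the "connect the dots" discretization of Doroshenko et al. (2022).
- Building a hash modulus greedily from small primes is due to Chan & Lewenstein (2015); see also Fischer et al. (2024).
- Correcting a dynamic program by sampling from its tables goes back to Dyer (2003).

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 reduces similarity to an expectation over a tilted sum. Section 4 finds a large part of that sum that is easy to evaluate, and Section 5 uses it to reduce to LISTSIMILARITY. Theorem 2, Theorem 1 and Proposition 3 are proved in Sections 6, 7 and 8, respectively. Section 9 lists open problems.

## 2 Preliminaries

We write $\log$ for $\log_2$, $\|t\|$ for the distance from $t$ to the nearest integer, and $\mathbf 1_y$ for a unit atom at $y$. Vector norms are Euclidean unless a subscript says otherwise. Note that
$$0<f\le1,\qquad f(x')\le e^{|x-x'|}f(x).\tag{1}$$

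### 2.1 Parameters

It suffices to achieve relative error $O(\varepsilon)$. Let $\alpha=1/2$ in the deterministic case and $\alpha=4/9$ in the randomized case. Assume $\gamma<1$, and set
$$N:=n+\ell+\varepsilon^{-\alpha},\qquad B:=\lceil C_0(\ell+\log N)\rceil,$$
where $C_0$ is a large absolute constant.

A quantity is *moderate* if it is at most $N^{C\gamma}B^{C'}$, where $C$ is absolute and $C'$ may depend on $\gamma$. An algorithm is *fast* if its running time is $N$ times a moderate quantity. Implied constants may depend on $\gamma$, except in the exponents of $J^{O(1)}$ and $\varepsilon^{-O(\gamma)}$.

By decreasing $\varepsilon$, we may assume that $N$ exceeds any constant depending on $\gamma$. Then $N$, $1/\varepsilon$ and all the moderate quantities below are at most $2^{B/20}$.

### 2.2 Lists and Labels

The atoms of a convolution of $J$ lists are *tuples*, with one atom from each list. Positions add and weights multiply. The *absolute weight* of a set of tuples is the sum of the absolute values of their weights.

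The *label* of an atom at $x$ is $\lfloor Jx\rfloor$, and the label of a tuple is the sum of the labels of its atoms. A tuple with label $c$ has its position in $[c/J,c/J+1)$.

Let $E_j(c)$ be the absolute weight of the tuples from the first $j$ lists that have label $c$. Dynamic programming computes all these numbers in time $MJ^{O(1)}$. By backtracking, we can then draw a tuple with a prescribed label, with probability proportional to its absolute weight, in time $J^{O(1)}$.

Before building such tables, we always round the weights to $O(\log(J/\varepsilon))$ significant bits. This changes the weight of each tuple by a relative amount of at most $\varepsilon$, which all our error bounds absorb. After scaling, the tables consist of exact integers of $J^{O(1)}$ bits.

### 2.3 Lattice Algorithms

We use three deterministic algorithms, all in fixed dimension.

- An integer point of a rational polytope can be found, or shown not to exist, in polynomial time (Lenstra, 1983).
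- An integer lattice has a basis $b_1,b_2,\dots$, computable in polynomial time, such that $|b_i|\le2^{(j-1)/2}|b_j^*|$ for $i\le j$. Here $b_j^*$ are the Gram–Schmidt vectors (Lenstra et al., 1982). We call such a basis *reduced*.
- The sum of a rational polynomial over the integer points of a rational polytope can be computed in time polynomial in the input length and the degree. This is Barvinok's algorithm, as extended in De Loera et al. (2006, Lemma 3.1 and the proof of Lemma 3.3).

## 3 Reduction from Statistical Similarity to a Tilted Sum

Put $W:=2\ell$. Let $\Delta$ be the largest power of two that is at most $\varepsilon/(n+1)$, and put $U:=W/\Delta=O(N^5)$.

**Proposition 4.** *In time $nB^{O(1)}$ we can either determine that $s_{\mathrm{TV}}(P,Q)=0$, or compute $Z>0$, $\lambda\in[0,1]$, an offset $x_0$, integers $w_i\in[-U,U]$ and $B$-bit dyadic rates $r_i\in[2^{-4\ell},1/2]$ with the following property. If $X_i\sim\mathrm{Bern}(r_i)$ are independent and*
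$$T:=\mathbf E\,f\Big(x_0+\Delta\sum_{i=1}^n w_iX_i\Big),$$
*then $s_{\mathrm{TV}}(P,Q)=(1\pm O(\varepsilon))ZT$ and $T\ge2^{-B/20}$.*

*Proof.* Suppose that a coordinate is deterministic under $P$ or $Q$. Then at most one of its values has positive probability under both. If there is no such value, the similarity is zero. Otherwise, factor out the two probabilities of that value and replace the coordinate by a fair bit in both distributions. This yields scalars $\pi_P,\pi_Q>0$ and products $P',Q'$ of full support such that
$$s_{\mathrm{TV}}(P,Q)=\pi_Q\sum_xQ'(x)\min(1,e^{L(x)}),\qquad L(x):=\ln\frac{\pi_PP'(x)}{\pi_QQ'(x)}.$$

The function $L$ is affine. Round its coefficients and its constant term to multiples of $\Delta$. This changes the sum by a factor $e^{\pm\varepsilon}$, and the coefficients have magnitude at most $W$.

For the rounded $L$, define the product distribution $Q_\lambda(x):=Q'(x)e^{\lambda L(x)}/Z_\lambda$. The sum above equals $Z_\lambda\mathbf E_{Q_\lambda}f(L)$, so we take $Z=\pi_QZ_\lambda$, computed in floating point.

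The mean $m(\lambda):=\mathbf E_{Q_\lambda}L$ has derivative in $[0,nW^2]$. Bisection therefore finds $\lambda$ such that $|m(\lambda)|\le1$, or $\lambda=0$ and $m(0)\ge0$, or $\lambda=1$ and $m(1)\le0$. In every case $m=m(\lambda)$ satisfies $f(m)\ge1/e$.

We claim that
$$\Pr_{Q_\lambda}[|L-m|\le2W]\ge\frac1{256(n+1)}.$$
Let $\sigma^2$ be the variance of $L$. If $\sigma\le W$, the claim follows from Chebyshev's inequality. Otherwise $\mathbf E(L-m)^4\le3\sigma^4+W^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbf E|L-m|\ge\sigma/2$. By Cauchy–Schwarz, each of the events $L>m$ and $L<m$ then has probability at least $1/16$.

Now take two independent samples, and change the first into the second one coordinate at a time. With probability at least $1/256$, the value of $L$ crosses $m$, and so comes within $W$ of it. Each of the $n+1$ strings on the way has law $Q_\lambda$. A union bound proves the claim.

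By (1), $\mathbf E_{Q_\lambda}f(L)\ge e^{-2W-1}/(256(n+1))$. Complement coordinates so that every rate is at most $1/2$. Each rate is at least $2^{-\ell}e^{-W}\ge2^{-4\ell}$. Rounding the rates to $B$ bits changes the expectation by at most $n2^{-B}$. The proposition follows for large $C_0$. ∎

From now on, an additive error $O(2^{-B/2})$ in $T$ is negligible, since it is $O(\varepsilon T)$.

## 4 Rigid Sets of Coordinates

Let $k:=\lceil N^{\gamma^2}\rceil$. A vector $g\in\mathbb Z^d$ is *dissociated* if $a\cdot g\ne0$ for every nonzero $a\in\{-k,\dots,k\}^d$. If also $|g|_\infty\le U$, then $(k+1)^d\le2dkU+1$. Hence $d\le d_0$ for a constant $d_0$ depending only on $\gamma$. Put $\delta:=1/(100d_0^2k)$.

For $A\subseteq[n]$, let
$$D_A(t):=\sum_{i\in A}r_i\|tw_i\|^2 .$$
Since $|1-r+re^{2\pi\mathrm i\theta}|^2\le1-8r\|\theta\|^2$ for $r\le1/2$, we have
$$\Big|\mathbf E\exp\Big(2\pi\mathrm it\sum_{i\in A}w_iX_i\Big)\Big|\le e^{-4D_A(t)}.\tag{2}$$

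Call $A$ *rigid* if every $t$ with $D_A(t)\le B$ satisfies $\|tw_i\|\le\delta$ for all $i\in A$. By periodicity, only $t\in[-1/2,1/2]$ need be considered. This section proves two statements.

**Proposition 5.** *A fast deterministic algorithm outputs a sequence of $O(B)$ sets $A\subseteq[n]$. For each of them $\sum_{i\notin A}r_i$ is moderate, and at least four fifths of them are rigid.*

**Proposition 6.** *Let $A$ be rigid. After deterministic preprocessing in time $nB^{O(1)}$, the function*
$$\psi(y):=\mathbf E\,f\Big(x_0+y+\Delta\sum_{i\in A}w_iX_i\Big)$$
*can be evaluated with additive error $2^{-B}$ in time $B^{O(1)}$, at any $y$ of $B^{O(1)}$ bits.*

### 4.1 Frames

A *frame* is a data structure into which integers from $[-U,U]$ are inserted. It maintains a dissociated vector $g\in\mathbb Z^d$, initially empty, whose entries are inserted integers.

A *representation* of an integer $w$ is a vector $v=a/a_0$ such that $v\cdot g=w$, where $a\in\{-k,\dots,k\}^d$ and $a_0\in[k]$. Integer programming finds one, if one exists, in time $B^{O(1)}$. The frame stores a representation of each inserted integer. Call $\kappa\in\mathbb Z^d$ *admissible* if $v\cdot\kappa\in\mathbb Z$ for every stored $v$.

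The frame also maintains a lattice $\Lambda$ of admissible vectors that contains every admissible $\kappa$ with $|\kappa|_\infty\le U$. In particular, $g\in\Lambda$.

To *impose* $v$, we intersect $\Lambda$ with $\{\kappa:v\cdot\kappa\in\mathbb Z\}$ and compute a reduced basis. We then delete the last basis vector for as long as its Gram–Schmidt length exceeds $\sqrt d\,U$. The deletions lose no vector of length at most $\sqrt d\,U$, and the remaining basis vectors have length $O(U)$.

To insert $w$, we find a representation, store it and impose it. If there is none, we append $w$ to $g$, which remains dissociated. In that case we pad the stored representations with a zero, represent $w$ by the new unit vector, and rebuild $\Lambda$ from $\mathbb Z^d$. There are at most $d_0$ rebuilds, so an insertion takes amortized time $B^{O(1)}$.

The frame *accepts* $w$ if it finds a representation $v$ of $w$ and $v\cdot\kappa\in\mathbb Z$ for all $\kappa\in\Lambda$. Otherwise it *rejects* $w$.

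**Lemma 7.**

1. *A frame can undergo only $O(B)$ insertions of integers that it currently rejects.*
2. *Let $|t|\le1/2$, and suppose that $\|tw\|\le\delta'\le\delta$ for every inserted $w$. Then $tg=\kappa+\theta$ with $\kappa\in\Lambda$ and $|\theta|_\infty\le\delta'$. Moreover, $\|tw\|\le d_0k\delta'$ for every accepted $w$.*

*Proof.* While $g$ is unchanged, inserting a rejected integer strictly shrinks $\Lambda$. Either its rank falls or its determinant at least doubles. The determinant lies between $1$ and $O(U)^d$, which proves the first part.

For the second part, let $\kappa$ be the integer vector nearest to $tg$. Then $|\kappa|_\infty\le U$ and $|\theta|_\infty\le\delta'$. Let an inserted $w$ have stored representation $a/a_0$, and write $tw=j+\xi$ with $j\in\mathbb Z$ and $|\xi|\le\delta'$. The integer
$$a_0j-a\cdot\kappa=a\cdot\theta-a_0\xi$$
has magnitude at most $(d+1)k\delta<1$, so it is zero. Thus $\kappa$ is admissible, and so it lies in $\Lambda$. If $w$ is accepted with representation $v$, then $tw=v\cdot\kappa+v\cdot\theta$. The first term is an integer, and the second has magnitude at most $d_0k\delta'$. ∎

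### 4.2 Proof of Proposition 5

Let $m:=\lceil10\log U\rceil$.

**Lemma 8.** *Given $A\subseteq[n]$, a fast deterministic algorithm finds $A'\subseteq A$ such that $\sum_{i\in A\setminus A'}r_i$ is moderate, and $D_A(t)\le B$ implies $\|tw_i\|\le\delta/m$ for all $i\in A'$.*

*Proof.* Put
$$b:=\lceil N^\gamma\rceil,\qquad\tau:=\lceil1/\gamma\rceil,\qquad\delta_0:=\frac{\delta}{m(d_0k)^{\tau+1}}.$$
Since $k^{\tau+2}=O(N^{4\gamma})$, the number $1/\delta_0$ is moderate.

Divide $A$ into $O(\ell)$ classes, each with rates in an interval $(\rho,2\rho]$, and treat the classes separately. If $D_A(t)\le B$, then at most $M_0:=B/(\rho\delta_0^2)$ coordinates of a class have $\|tw_i\|>\delta_0$.

If the class has at most $M_0$ coordinates, discard all of them. Otherwise, take the smallest complete $b$-ary tree with more than $M_0$ leaves. It has depth at most $\tau$ and at most $bM_0$ leaves. Place an empty frame at each node, and offer each coordinate $i$ of the class to the root. A node that is offered $i$ acts as follows.

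- If its frame accepts $w_i$, it answers yes.
- Otherwise, if it is a leaf, it inserts $w_i$ and answers no.
- Otherwise, it offers $i$ to its children in turn. At the first no, it stops and answers no. If all the children answer yes, it inserts $w_i$ and answers yes.

We keep $i$ if the root answers yes.

Each discarded coordinate is inserted at exactly one leaf, and kept coordinates are inserted at no leaf. By Lemma 7, the discarded rate is at most $2\rho\cdot bM_0\cdot O(B)=O(bB^2/\delta_0^2)$, which is moderate.

Fix $t$ with $D_A(t)\le B$. There are more than $M_0$ leaves, so some leaf receives only integers with $\|tw\|\le\delta_0$. Consider the node of height $j$ on the path from this leaf to the root. We claim that every integer inserted there satisfies $\|tw\|\le(d_0k)^j\delta_0$, and that every integer receiving a yes there satisfies $\|tw\|\le(d_0k)^{j+1}\delta_0$. The first assertion implies the second by Lemma 7. The second implies the first at height $j+1$, because an insertion requires a yes from every child. Induction gives the required bound at the root.

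For the running time, consider an offer that is passed to the children of a node. It ends either in a no, which happens at most $\tau$ times per coordinate, or in an insertion, which happens $O(B)$ times per node. The total number of offers is therefore $O(nb^2B)$. ∎

*Proof of Proposition 5.* Let $A_0=[n]$, and obtain $A_{j+1}$ from $A_j$ by Lemma 8. Output $A_0,\dots,A_{m-1}$. The complement of each has moderate total rate.

For each nonrigid $A_j$, choose $t_j$ and $i_j\in A_j$ with $D_{A_j}(t_j)\le B$ and $\|t_jw_{i_j}\|>\delta$. We claim that the integers $w_{i_j}$ have distinct subset sums. Otherwise some nonempty signed sum of them vanishes. Let $j$ be the least index in that sum. All its other terms come from $A_{j+1}$, so $\|t_jw_{i_j}\|\le m\cdot\delta/m$, a contradiction.

The subset sums lie in an interval of length $mU$. Hence at most $\log(mU+1)\le m/5$ of the sets are nonrigid. ∎

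### 4.3 Proof of Proposition 6

We lift the sum to a lattice of constant dimension and replace its law there by a polynomial.

**Lifting.** We may assume that some $w_i$ with $i\in A$ is nonzero. Insert all these integers into one frame, and let $v_i$ be their stored representations. Let $V$ be the $d\times d'$ matrix whose columns form the basis of $\Lambda$. Write $g=Vg'$ with $g'\in\mathbb Z^{d'}$, and put
$$z_i:=V^{\mathsf T}v_i\in\mathbb Z^{d'},\qquad Y:=\sum_{i\in A}X_iz_i,\qquad G:=Y\cdot g'=\sum_{i\in A}w_iX_i .$$
Define the positive definite form
$$\Phi(\xi):=\frac1B\sum_{i\in A}r_i(z_i\cdot\xi)^2+\frac{|V\xi|^2}{d\delta^2}.$$
Its eigenvalues lie between $N^{-O(1)}$ and $N^{O(1)}$, because $V$ is an integer matrix of full column rank with entries $O(U)$. Compute a rational square matrix $S$ with $\Phi(\xi)/4\le|S\xi|^2\le\Phi(\xi)/2$. We need two facts.

(a) If $D_A(t)\le B$, then some $\xi\in tg'+\mathbb Z^{d'}$ has $|S\xi|\le1$. Indeed, rigidity and Lemma 7 give $tg=\kappa+\theta$ with $\kappa\in\Lambda$ and $|\theta|_\infty\le\delta$. Hence $\theta=V\xi$ for some $\xi\in tg'+\mathbb Z^{d'}$. The number $z_i\cdot\xi=v_i\cdot\theta$ is congruent to $tw_i$ modulo $1$ and has magnitude below $1/2$. So $|z_i\cdot\xi|=\|tw_i\|$, and $\Phi(\xi)\le2$.

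(b) If $|S\xi|_\infty\le3$, then $\Phi(\xi)\le36d$. Consequently
$$|V\xi|\le6d\delta,\qquad|z_i\cdot\xi|\le\frac1{4\pi},\qquad\sum_{i\in A}r_i(z_i\cdot\xi)^2\le36dB.$$
By the first bound, no two such points $\xi$ differ by a nonzero integer vector.

**Smoothing.** Let $R=C_1B$ for a large integer constant $C_1$. Let $\chi_0$ be the convolution of the indicator of $[-2,2]$ with $R$ copies of the uniform density on $[-1/R,1/R]$. It takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-3,3]$. Its Fourier transform satisfies
$$|\widehat\chi_0(x)|\le4\min\{1,(R/(2\pi|x|))^R\}.\tag{3}$$
Put $\chi(\zeta):=\prod_j\chi_0(\zeta_j)$. For $z\in\mathbb Z^{d'}$, define
$$\mathcal K(z):=\int\chi(S\xi)e^{-2\pi\mathrm i\xi\cdot z}\,d\xi=\frac{\widehat\chi(S^{-\mathsf T}z)}{|\det S|},\qquad F(z):=\mathbf E\,\mathcal K(z-Y).$$

The Fourier series $\sum_zF(z)e^{2\pi\mathrm i\xi\cdot z}$ equals $\mathbf E e^{2\pi\mathrm i\xi\cdot Y}$ times the periodization of $\chi(S\xi)$. By (b), this periodization takes values in $[0,1]$. By (a), it equals $1$ at $\xi=tg'$ whenever $D_A(t)\le B$. For all other $t$ we use (2). Fourier inversion in $t$ then gives
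$$\Big|\Pr[G=x]-\sum_{z:\,z\cdot g'=x}F(z)\Big|\le e^{-4B}\qquad\text{for all }x\in\mathbb Z.\tag{4}$$

**Truncation.** Write $\bar z:=S^{-\mathsf T}(z-\mathbf EY)$, and define $\bar Y$ in the same way. Let $\zeta\in\{-3,3\}^{d'}$. Apply (b) to $\xi=S^{-1}\zeta$, and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives $\mathbf E e^{4\pi\zeta\cdot\bar Y}\le e^{O(B)}$. Summing over $\zeta$,
$$\mathbf E\,e^{12\pi|\bar Y|_1}\le e^{O(B)}.\tag{5}$$

Both $|\det S|^{-1}$ and the number of points of $S^{-\mathsf T}\mathbb Z^{d'}$ in a unit cube are at most $e^{O(B)}$. By (3), we get $\sum_z|\mathcal K(z)|\le e^{O(B)}R^d$, and the terms with $|S^{-\mathsf T}z|_\infty>R$ contribute at most $e^{O(B)}R^d2^{-R}$. These implied constants do not depend on $C_1$.

Let $\Pi$ be the polytope $\{z:|\bar z|_\infty\le2R\}$. If $z\notin\Pi$, then either $|\bar Y|_\infty>R$ or $|S^{-\mathsf T}(z-Y)|_\infty>R$. Using (5) for the first case, we obtain, for large $C_1$,
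$$\sum_{z\notin\Pi}|F(z)|\le e^{O(B)}R^d2^{-R}\le4^{-B}.\tag{6}$$

**Polynomial approximation.** We have
$$F(z)=|\det S|^{-1}\int\chi(\zeta)\,\mathbf E\,e^{-2\pi\mathrm i\zeta\cdot(\bar z-\bar Y)}\,d\zeta .$$
For real $u$, the Taylor polynomial of $e^{\mathrm iu}$ of degree $D-1$ has error at most $|u|^D/D!\le2^{-D}e^{2|u|}$. In the integral, $|u|\le6\pi(|\bar z|_1+|\bar Y|_1)$. By (5), substituting the Taylor polynomial changes $F$ on $\Pi$ by at most $2^{-D}e^{O(B)}$. The polytope $\Pi$ has $e^{O(B)}$ integer points. So some $D=O(B)$ gives a polynomial $\widetilde F$ with
$$\sum_{z\in\Pi\cap\mathbb Z^{d'}}|F(z)-\widetilde F(z)|\le4^{-B}.\tag{7}$$
It is real because $\chi$ is even.

The coefficients of $\widetilde F$ are determined by the moments of $\chi$, which are explicit, and by the moments of $Y$ of degree less than $D$. We obtain the latter by multiplying the series $1-r_i+r_ie^{z_i\cdot\xi}$, truncated at degree $D$. Every partial product has $B^{O(1)}$ coefficients, of total magnitude $2^{O(B^2)}$. Thus $B^{O(1)}$-bit arithmetic produces a rational $\widetilde F$ satisfying (7) in time $nB^{O(1)}$.

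**Evaluation.** Since $|G|\le nU$, equations (4), (6) and (7) show that $\psi(y)$ is within $O(4^{-B})$ of
$$\sum_{z\in\Pi\cap\mathbb Z^{d'},\ |z\cdot g'|\le nU}\widetilde F(z)\,f(x_0+y+\Delta z\cdot g').$$
The values $|\widetilde F(z)|$ in this sum total at most $e^{O(B)}$.

For any constant $C_2$, the function $f$ is uniformly within $e^{-C_2B}$ of a function with at most four polynomial pieces of degree $O(B)$. On each side of the origin, use zero where the exponent of $f$ is below $-C_2B$, and a Taylor polynomial elsewhere. For large $C_2$, this substitution changes the sum by at most $4^{-B}$. What remains is at most four sums of polynomials over the integer points of polytopes of fixed dimension. Each takes time $B^{O(1)}$ by Section 2.3. ∎

## 5 Reduction from the Tilted Sum to LISTSIMILARITY

Fix a rigid set $A$ from Proposition 5. Let $K_1\ge1$ be a moderate integer that bounds $\sum_{i\notin A}r_i$, and put $K:=12K_1+B$. For $i\notin A$, write $y_i:=\Delta w_i$ and $o_i:=r_i/(1-r_i)$.

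Let $H$ be the law of $\sum_{i\notin A}y_iX_i$. It is the convolution of the lists $\mathbf 1_0+o_i\mathbf 1_{y_i}$, multiplied by $c_0:=\prod_{i\notin A}(1-r_i)$. We have $T=\int\psi\,dH$, and $\psi$ inherits both properties in (1). We now replace $H$ and $\psi$ by a moderate number of lists.

### 5.1 The Coordinates Outside the Rigid Set

Group these coordinates into at most $2W+1$ bins according to $\lfloor y_i\rfloor$. In each bin, call the $7K^2$ coordinates with the largest $o_i$ *leading* (all of them, if there are fewer). Call the others *trailing*. Since $\sum o_i\le2K_1$, trailing coordinates have $o_i\le1/4$.

Let $H_{\mathrm{lead}}$ be the convolution of the lists $\mathbf 1_0+o_i\mathbf 1_{y_i}$ over the leading coordinates. Define
$$\rho:=\sum_{i\text{ trailing}}\sum_{j=1}^K\frac{(-1)^{j-1}o_i^j}{j}\mathbf 1_{jy_i},\qquad H_m:=\frac{c_0}{m!}H_{\mathrm{lead}}*\rho^{*m}\quad(0\le m\le K).$$
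Up to a scalar, each $H_m$ is a convolution of a moderate number of lists, each with at most $nK$ atoms. Put $H^+:=\sum_m|H_m|$. It is supported in $[-Y_0,Y_0]$ for an integer $Y_0=O(K^2W^2)$.

**Lemma 9.** *We have $\|H-\sum_mH_m\|_1\le2^{1-B}$ and $\int\psi\,dH^+\le3T$. The total mass of $H^+$ is at most $3$.*

*Proof.* A *configuration* is a vector of nonnegative integers $(a_i)_{i\notin A}$ with $a_i\le1$ for leading $i$. It has size $\sum a_i$, position $\sum a_iy_i$ and weight $c_0\prod o_i^{a_i}$.

Expand the measures as polynomials in the $o_i$. The identity $\exp(\ln(1+z))=1+z$ shows that $H$ and $\sum_mH_m$ agree on configurations of size at most $K$. The identity $\exp(-\ln(1-z))=1/(1-z)$ shows that $H^+$ counts each configuration with coefficient at most $1$. The same is true of $H$. The configurations of size greater than $K$ have total weight at most
$$2^{-K}\prod_{\text{leading}}(1+2o_i)\prod_{\text{trailing}}(1-2o_i)^{-1}\le2^{-K}e^{8K_1}\le2^{-B}.$$
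This proves the first assertion.

The *excess* of a configuration is $\sum_i\max(a_i-1,0)$. Let $S_j$ be the sum of weight times $\psi(\text{position})$ over the configurations of size at most $K$ and excess $j$. Then $S_0\le T$.

Given such a configuration with $j\ge1$, replace one copy of its first repeated coordinate by an unused leading coordinate from the same bin. There are at least $6K^2$ ways to do so. The excess drops by one, the weight does not decrease, and $\psi$ decreases by a factor of at most $e$. Each resulting configuration arises in at most $K^2$ ways, since both coordinates involved belong to its support. Hence $6K^2S_j/e\le K^2S_{j-1}$, and so $S_j\le S_{j-1}/2$.

It follows that $\int\psi\,dH^+\le2T+2^{-B}\le3T$. The same argument with the constant function $1$ in place of $\psi$ bounds the mass. ∎

### 5.2 The Rigid Set

**Lemma 10.** *Let $\varepsilon\le\eta\le1$. There is a nonnegative list $\sigma$ with $O(Y_0\eta^{-1/2})$ atoms in $[-Y_0,Y_0]$ such that $\psi^\circ(y):=\langle\sigma*\mathbf 1_y\rangle$ satisfies*
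$$0\le\psi(y)-\psi^\circ(y)\le4\eta\psi(y)+4\cdot2^{-B/2}\qquad(|y|\le Y_0).\tag{8}$$
*After the preprocessing of Proposition 6, the list can be computed with total weight error $O(2^{-B/2})$ in time $Y_0\eta^{-1/2}B^{O(1)}$. A value of $\psi^\circ$ can then be computed with negligible error in time $B^{O(1)}$.*

*Proof.* The function $\Psi(z):=z^\lambda\psi(\ln z)$ is a nonnegative combination of functions $\min(1,ze^x)$. It is therefore concave and nondecreasing, with $\Psi(0)=0$.

The *gap* of an interval is the value of $\Psi$ at its midpoint minus the average of the values at its ends. For each integer $j\in[-Y_0,Y_0)$, bisect $[e^j,e^{j+1}]$ recursively, using the threshold
$$\tau_j:=\eta\Psi(e^j)+e^{\lambda j}2^{-B/2}.$$
Proposition 6 is accurate enough to split every interval with gap above $2\tau_j$ and none with gap below $\tau_j$. By concavity, $\Psi$ exceeds its chord on each final interval by at most $4\tau_j$.

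A gap is at most a quarter of the length of the interval times the decrease of the slope across it. On $[e^j,e^{j+1}]$ the slope decreases by at most $\Psi(e^j)/e^j$ in total. So the gaps at depth $i$ sum to at most $2^{-i}\Psi(e^j)$, and at most $\min(2^i,2^{-i}/\eta)$ intervals are split at that depth. There are thus $O(\eta^{-1/2})$ splits for each $j$, all at depth at most $\log(1/\eta)$.

Let $\Psi^\circ$ interpolate $\Psi$ linearly at $0$ and at all the resulting endpoints $z_i$, and let it be constant after the last endpoint. By concavity,
$$\Psi^\circ(z)=\sum_ia_i\min(1,z/z_i),$$
where $a_i\ge0$ is $z_i$ times the decrease of the slope at $z_i$. Give $\sigma$ the weight $a_iz_i^{-\lambda}$ at position $-\ln z_i$. Then $\psi^\circ(y)=e^{-\lambda y}\Psi^\circ(e^y)$, which proves (8).

Consecutive endpoints have ratio between $1+\Omega(\eta)$ and $e$. So each weight is obtained with error $O(2^{-B}/\eta)$, and the total error is $O(2^{-B/2})$. To evaluate $\psi^\circ$, locate the relevant interval by binary search and interpolate. ∎

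### 5.3 The Reduction

**Proposition 11.** *Assume Theorem 2. Given a rigid set from Proposition 5, a fast algorithm estimates $T$ with error $O(\varepsilon T)$. It is deterministic for $\alpha=1/2$, and it succeeds with probability at least $2/3$ for $\alpha=4/9$.*

*Proof.* Apply Lemma 10 with $\eta=\varepsilon^{2\alpha}$, and store the positions and weights of $\sigma$ to $B$ binary places. Since $H^+$ has mass at most $3$, the numerical errors in $\sigma$ are negligible. By Lemma 9,
$$T=\sum_{m=0}^K\langle\sigma*H_m\rangle+\sum_{m=0}^K\int(\psi-\psi^\circ)\,dH_m\pm2^{1-B}.\tag{9}$$

Up to a scalar, each term of the first sum is an instance of LISTSIMILARITY in which $J$ and $M/N$ are moderate. Theorem 2 estimates this sum with error at most
$$\varepsilon\int\psi^\circ\,dH^+\le3\varepsilon T.$$
In the randomized case, we take medians of $O(\log K)$ runs, so that all these estimates succeed together with probability at least $9/10$.

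If $\alpha=1/2$, then $\eta=\varepsilon$. The second sum in (9) is then $O(\varepsilon T)$ in magnitude, by (8) and Lemma 9, and we ignore it.

If $\alpha=4/9$, we estimate the second sum by sampling. Partition the tuples of each $H_m$ by label, which gives a moderate number of parts. From each part, draw $t:=\lceil\varepsilon^{-2/9}\rceil$ tuples as in Section 2.2. Average the values $\text{sign}\cdot(\psi-\psi^\circ)(\text{position})$, and multiply by the absolute weight of the part. Apart from the rounding and evaluation errors already accounted for, this estimator is unbiased.

Within a part, $\psi$ varies by a factor of at most $e$. By (8), the standard deviations of the estimators for all the parts sum to at most
$$\frac1{\sqrt t}\int\big(4e\eta\psi+4\cdot2^{-B/2}\big)\,dH^+=O(\varepsilon^{1/9}\varepsilon^{8/9}T)=O(\varepsilon T).$$
Chebyshev's inequality completes the proof. ∎

## 6 Solving LISTSIMILARITY

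### 6.1 Estimating a Point Mass

Consider $J$ lists with $O(M)$ atoms in total, with positions in $h\mathbb Z\cap[-J-1,J+1]$, where $\varepsilon/(2J)\le h\le1/2$. As before, the weights have $J^{O(1)}$ bits.

The *index* of an atom or tuple is its position divided by $h$. Call a tuple *near* if its label lies in $(-J,0]$. Every tuple at position $0$ is near, and every near tuple has its position in $(-1,1)$. Let $\mathcal N$ be the absolute weight of the near tuples. It can be read from the numbers $E_J(c)$.

**Lemma 12.** *Let $\varepsilon\le\eta\le1$. The total signed weight of the tuples at position $0$ can be estimated with error $O(\eta\mathcal N)$*

1. *deterministically in time $(M+\eta^{-1})\varepsilon^{-O(\gamma)}J^{O(1)}$;*
2. *with probability at least $2/3$ in time $(M+\eta^{-4/5})J^{O(1)}$.*

*Proof.* For a modulus $R$, let $E_j(c,u)$ be the absolute weight of the tuples from the first $j$ lists that have label $c$ and index congruent to $u$ modulo $R$. Fast convolution computes these tables, and their signed analogues, in time $(M+R)(J\log R)^{O(1)}$.

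A *false positive* is a near tuple whose index is a nonzero multiple of $R$. The signed table gives the required answer plus the signed weight of the false positives. The index of a false positive has at most $\omega:=\lceil\log(1/h)\rceil$ prime factors.

**Deterministic algorithm.** Put $b:=\lceil\varepsilon^{-\gamma}\rceil$ and start with $R=1$. Among the first $b\omega$ primes $p$ that do not divide $R$, choose the one that minimizes the absolute weight of the near tuples with index divisible by $Rp$. Replace $R$ by $Rp$.

The tuples of index zero contribute the same amount for every $p$. By averaging, the step therefore divides the absolute weight of the false positives by at least $b$. After $\lceil\log_b(1/\eta)\rceil=O(1/\gamma)$ steps, that weight is at most $\eta\mathcal N$, and we output the value from the signed table. The final modulus is at most $(b/\eta)(\log(J/\varepsilon))^{O(1/\gamma)}$, which gives the stated time.

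**Randomized algorithm.** Here we leave more false positives and estimate their contribution. Put $\Gamma:=\lceil\eta^{-4/5}J^{C_3}\rceil$ for a large absolute constant $C_3$. Choose $R_0$ uniformly among the first $\Gamma\omega$ primes. By Markov's inequality, with probability at least $9/10$ the false positives for $R_0$ have absolute weight at most $10\mathcal N/\Gamma$. Assume that this holds.

Assign each false positive to the least prime $p$ that does not divide its index. This is one of the first $\omega+1$ primes. For each such $p$, build the tables for $R=R_0p$.

A *group* is specified by $p$, a label $c^*\in(-J,0]$, and a residue $u^*$ modulo $R$ with $R_0\mid u^*$ and $p\nmid u^*$. It consists of all tuples with that label and residue. There are $J^{O(1)}$ groups, and they contain only false positives for $R_0$. A group has known absolute weight
$$m:=E_J(c^*,u^*)\le10\mathcal N/\Gamma.$$
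It suffices to estimate, for each group, the signed weight of those of its tuples that are assigned to $p$.

If $m\le\mathcal N\Gamma^{-3/2}$, use the estimate zero. Otherwise draw $t:=\lceil m\Gamma^{3/2}/\mathcal N\rceil$ independent tuples from the group, with probability proportional to absolute weight. Score each by its sign if it is assigned to $p$, and by zero otherwise. Then $m$ times the average score is unbiased, and its variance is at most
$$m^2/t\le10\mathcal N^2\Gamma^{-5/2}.$$
Over all the groups, the root mean square error is at most $J^{O(1)}\mathcal N\Gamma^{-5/4}$. This is at most $\eta\mathcal N$ for large $C_3$.

By Claim 13 below, the samples for a group take expected time
$$J^{O(1)}\,t\Big(\sqrt\Gamma+\frac{\mathcal N}{m\sqrt\Gamma}\Big)\le J^{O(1)}\Gamma,$$
because $t\le2m\Gamma^{3/2}/\mathcal N\le20\sqrt\Gamma$. We stop the algorithm if it exceeds a large constant multiple of its expected time bound. Markov's and Chebyshev's inequalities give the stated success probability. ∎

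**Claim 13.** *Given the tables, and further preprocessing in time $(M+R)J^{O(1)}$, a tuple from a group of absolute weight $m>0$ can be drawn with probability proportional to its absolute weight in expected time $J^{O(1)}\big(\sqrt\Gamma+\mathcal N/(m\sqrt\Gamma)\big)$.*

*Proof.* Put $\theta:=\Gamma^{-1/2}$. Recall that $E_j(c)=\sum_uE_j(c,u)$. Call an entry *heavy* if $E_j(c,u)>\theta E_j(c)$, and *light* otherwise. Each table has at most $J^{O(1)}/\theta$ heavy entries, and we record them. We also bucket the atoms of each list by label, and by label and residue, storing prefix sums for sampling.

We choose the atoms in the order $j=J,\dots,1$. Suppose that the first $j$ atoms must have total label $c$ and residue $u$. An atom $a$ of list $j$, with absolute weight $|a|$, label $c_a$ and index $u_a$, must be chosen with probability
$$\frac{|a|\,E_{j-1}(c-c_a,u-u_a)}{E_j(c,u)}.$$

Scan the heavy entries of $E_{j-1}$ and look up the matching buckets of list $j$. This computes their contribution to $E_j(c,u)$, and hence also the contribution $E^{\mathrm{light}}$ of the light entries. With probability $1-E^{\mathrm{light}}/E_j(c,u)$, sample directly from the heavy contribution.

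Otherwise use rejection sampling. Propose $a$ with probability $|a|E_{j-1}(c-c_a)/E_j(c)$. Reject it if its entry is heavy. If its entry is light, accept it with probability
$$\frac{E_{j-1}(c-c_a,u-u_a)}{\theta E_{j-1}(c-c_a)}.$$
This produces the correct distribution. A trial takes time $J^{O(1)}$ and succeeds with probability $E^{\mathrm{light}}/(\theta E_j(c))$. Allowing for the probability of entering this branch, the expected number of trials at state $(c,u)$ is at most $\theta E_j(c)/E_j(c,u)$.

This quantity can be large, but only at states that are rarely visited. Let $E'_j$ be the analogous table for lists $j+1,\dots,J$. State $(c,u)$ is reached at step $j$ with probability $E_j(c,u)E'_j(c^*-c,u^*-u)/m$. The expected number of trials at step $j$ is therefore at most
$$\frac\theta m\sum_{c,u}E_j(c)\,E'_j(c^*-c,u^*-u)=\frac{\theta E_J(c^*)}m\le\frac{\theta\mathcal N}m.$$
Adding the cost of the scans and summing over $j$ proves the claim. ∎

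### 6.2 Proof of Theorem 2

Multiplying the weight of each atom at $x$ by $e^{-\lambda x}$ commutes with convolution. So we may assume that $\lambda=0$, that is, $f(x)=\min(1,e^x)$. Write $\mathcal A:=\langle|\mu_1|*\cdots*|\mu_J|\rangle$.

Let $h_{\min}$ and $h_{\max}$ be the largest powers of two that are at most $\varepsilon/J$ and $\varepsilon^\alpha/J$, respectively. Round all positions to $h_{\min}\mathbb Z$. By (1), this causes error $O(\varepsilon\mathcal A)$.

For a list $\mu$, define $\mu^h$ by dividing each atom between the two surrounding points of $h\mathbb Z$, so as to preserve both $\int1\,d\mu$ and $\int e^x\,d\mu$. Atoms already on the grid stay in place. Both pieces have the sign of the original atom. The two conditions determine the pieces, so $(\mu^h)^{2h}=\mu^{2h}$ as measures.

Passing from $\mu^h$ to $\mu^{2h}$ affects only the sublist $\mu^h_{\mathrm{odd}}$ of atoms at odd multiples of $h$. A fraction $a_h:=e^h/(1+e^h)$ of each such atom moves down by $h$, and the rest moves up by $h$. For $y\in h\mathbb Z$,
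$$f(y)-a_hf(y-h)-(1-a_h)f(y+h)=\begin{cases}\tanh(h/2),&y=0,\\0,&y\ne0.\end{cases}\tag{10}$$
Indeed, for $y\ne0$ the function $f$ coincides on $[y-h,y+h]$ with either $1$ or $e^x$. For $y=0$, the left side is $1-2/(1+e^h)$.

Coarsen one list at a time and apply (10) at each step. This gives the exact identity
$$\langle\mu_1*\cdots*\mu_J\rangle=\langle\mu_1^{h_{\max}}*\cdots*\mu_J^{h_{\max}}\rangle+\sum_h\tanh(h/2)\sum_{j=1}^J\nu_{h,j}(\{0\}),\tag{11}$$
where $h$ ranges over the powers of two in $[h_{\min},h_{\max})$ and
$$\nu_{h,j}:=\mu_1^{2h}*\cdots*\mu_{j-1}^{2h}*(\mu_j^h)_{\mathrm{odd}}*\mu_{j+1}^h*\cdots*\mu_J^h .$$

We compute the first term of (11) by fast convolution on a grid of $O(J^3\varepsilon^{-\alpha})$ points. We estimate each of the $O(J^2)$ point masses by Lemma 12 with $\eta=\varepsilon^{1-\alpha}$. In the randomized case, we take the median of $O(\log J)$ runs for each.

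Every piece of a tuple has moved by at most $Jh_{\max}\le1$, and $f\ge1/e$ on $(-1,1)$. Hence $\mathcal N=O(\mathcal A)$ in every call. The total error is
$$O(\varepsilon\mathcal A)+\sum_hJh\cdot O(\eta\mathcal A)=O(\varepsilon\mathcal A)+O(Jh_{\max}\eta\mathcal A)=O(\varepsilon\mathcal A).$$
For $\alpha=1/2$ we have $\eta^{-1}=\varepsilon^{-1/2}$. For $\alpha=4/9$ we have $\eta^{-4/5}=\varepsilon^{-4/9}$. Rescaling $\varepsilon$ and $\gamma$ by constants proves the theorem. ∎

## 7 Estimating Statistical Similarity

*Proof of Theorem 1.* The algorithm has four steps.

1. Apply Proposition 4, and stop if the similarity is zero.
2. Compute the $O(B)$ sets of Proposition 5.
3. Run the algorithm of Proposition 11 on each set. If a run fails or exceeds the time bound that holds for rigid sets, stop it and record zero. In the randomized case, record the median of $O(\log B)$ runs for each set.
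4. Output $Z$ times the median of the recorded values.

The values recorded for the rigid sets are all $(1\pm O(\varepsilon))T$. In the randomized case, this holds with probability at least $2/3$. At least four fifths of the sets are rigid, so the median is also $(1\pm O(\varepsilon))T$. In particular, we never need to test rigidity.

The running time is $N^{1+C\gamma}B^{C'}$ with $C$ absolute. Since $N\le(1+\ell)(n+\varepsilon^{-\alpha})$ and $B=O(\ell+\log N)$, rescaling $\varepsilon$ and $\gamma$ gives both bounds. ∎

## 8 Reduction from 3SUM to Statistical Similarity

*Proof of Proposition 3.* After shifting and padding, we are given $A_1,A_2,A_3\subseteq\{0,\dots,n^2\}$, each of size at most $n$, and a target $t\in\{0,\dots,3n^2\}$. We must decide whether $t\in A_1+A_2+A_3$.

Let $(b_1,b_2,b_3):=(101,104,116)$. For each $a\in A_j$, create a coordinate of weight $a+4n^2b_j$, and let $u$ be the vector of these weights. Put $\tau:=t+321\cdot4n^2$. A set of coordinates has total weight $\tau$ exactly when it consists of one element from each $A_j$ and these elements sum to $t$.

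Let $Q$ select each coordinate independently with probability $1/n$. Then $\Pr_Q[u\cdot x=\tau]$ is zero for a no-instance and $\Omega(n^{-3})$ for a yes-instance. Put $h:=1/\tau$ and
$$S_j:=\sum_xQ(x)\min\big(1,e^{h(u\cdot x-\tau+j)}\big),\qquad j\in\{-1,0,1\}.$$
By (10),
$$S_0-a_hS_{-1}-(1-a_h)S_1=\tanh(h/2)\Pr_Q[u\cdot x=\tau].$$
This is either zero or $\Omega(n^{-5})$.

Let $P$ be the product distribution proportional to $Q(x)e^{hu\cdot x}$. Then $S_j=\sum_x\min(Q(x),\beta_jP(x))$, where $\beta_j:=e^{h(j-\tau)}\mathbf E_Qe^{hu\cdot x}$. Since $0\le hu_i\le1$, we have $\beta_j=\Theta(1)$.

If $\beta_j\le1$, append a coordinate $\mathrm{Bern}(\beta_j)$ to $P$ and a coordinate $\mathrm{Bern}(1)$ to $Q$. The similarity becomes $S_j$. Otherwise, append $\mathrm{Bern}(1)$ to $P$ and $\mathrm{Bern}(1/\beta_j)$ to $Q$. The similarity becomes $S_j/\beta_j$.

Rounding all parameters to $O(\log n)$ bits changes these similarities by $O(n^{-6})$. Three approximations with $\varepsilon$ a small constant multiple of $n^{-5}$ therefore decide the instance. ∎

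## 9 Conclusion

For Bernoulli products with short parameters, statistical similarity can be estimated in time almost linear in $n+\varepsilon^{-1/2}$ deterministically, and almost linear in $n+\varepsilon^{-4/9}$ with randomness. Several questions remain. What is the best exponent of $1/\varepsilon$, and can a deterministic algorithm go below $1/2$? Can the dependence on $\ell$ be made nearly linear? Theorem 2 gives the same accuracy exponents over arbitrary alphabets, but with a polynomial factor in $n$, and we do not know how to remove that factor.

## References

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

K. Anand, A. Benford, and H. Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088, 2026.

Anonymous. Estimating statistical similarity between product distributions. Manuscript under double-blind review, n.d.

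A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In *Proc. IJCAI*, 2023.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. Algorithms and hardness for estimating statistical similarity. arXiv:2502.10527, 2025.

T. M. Chan and M. Lewenstein. Clustered integer 3SUM via additive combinatorics. In *Proc. STOC*, 2015.

L. Chen, B. Ma, Y. Mao, and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

J. A. De Loera, R. Hemmecke, M. Köppe, and R. Weismantel. Integer polynomial optimization in fixed dimension. *Mathematics of Operations Research*, 31, 2006. arXiv:math/0410111.

V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi. Connect the dots: Tighter discrete approximations of privacy loss distributions. arXiv:2207.04380, 2022.

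M. Dyer. Approximate counting by dynamic programming. In *Proc. STOC*, 2003.

W. Feng, H. Guo, M. Jerrum, and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2, 2023.

W. Feng and C. Jin. Approximately counting knapsack solutions in subquadratic time. In *Proc. SODA*, 2025.

W. Feng, L. Liu, and T. Liu. On deterministically approximating total variation distance. In *Proc. SODA*, 2024.

N. Fischer, P. Kaliciak, and A. Polak. Deterministic 3SUM-hardness. In *Proc. ITCS*, 2024. arXiv:2310.12913.

C. Jin, J. Park, and B. Saha. A nearly linear-time FPRAS for counting knapsack. arXiv:2612.19605, 2026.

A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261, 1982.

H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8, 1983.

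G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169, 2009.

3SUM in $O(n^{1.921})$ time via selected-entries subset convolution. arXiv:2612.10907, 2026.
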